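# An Optimal Decision Procedure for Non-Punctual MPNL over the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric Propositional Neighborhood Logic (MPNL) is an interval temporal logic with modalities for adjacent intervals and with bounds on interval lengths. Bresolin, Montanari, Sala, and Sciavicco proved that its satisfiability problem is EXPSPACE-complete over the integers. We extend their theorem to real time and to a more expressive logic, which can also count the points of an interval that satisfy a formula. All constants are integers in binary. Call a formula non-punctual if no positive constant occurs in both a strict and a non-strict upper bound on lengths. We prove that satisfiability of non-punctual formulae is EXPSPACE-complete over the reals, the rationals, and the classes of all, all locally finite, and all finite sets of reals, with no restriction on valuations. In each case, allowing both bounds for a single constant makes the problem undecidable. Over the integers, the whole extended logic is EXPSPACE-complete.

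## 1 Introduction

In an interval temporal logic, a formula is evaluated on a pair of time points, so each proposition letter denotes an arbitrary binary relation. This makes such logics expressive and, as a rule, undecidable. The standard example is the logic of Halpern and Shoham [10]. A notable exception is its fragment PNL, whose two modalities lead to the intervals adjacent to the current one. Satisfiability for PNL is NEXPTIME-complete over several classes of linear orders [5], and over the reals [15].

Metric PNL (MPNL) adds constraints on the length of the current interval. Bresolin, Della Monica, Goranko, Montanari, and Sciavicco [4] proved it decidable over the natural numbers, and NEXPTIME-complete when the constants are fixed or unary. With binary constants it is EXPSPACE-hard [6]. Bresolin, Montanari, Sala, and Sciavicco [7] gave the matching upper bound over finite orders, the naturals, and the integers. Montanari, Pazzaglia, and Sala [14] later showed that MPNL with an equivalence relation is decidable over finite orders. All these results concern discrete time. The procedure of [7], for instance, stores the last $k$ points individually, where $k$ is the largest constant. We know of no decidability result for MPNL over dense time.

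More is known about point-based logics. Exact distances cause undecidability in dense time [2], and Alur, Feder, and Henzinger [1] recovered decidability by forbidding them. Hirshfeld and Rabinovich [11] and Lutz, Walther, and Wolter [13] decided such logics over the reals without assuming finite variability, and Rabinovich [16] determined the complexity of counting modalities. Over finite words, Krebs, Lodaya, Pandya, and Straubing [12] proved EXPSPACE-completeness of two-variable logic with atoms that count letters between two positions. In these works the uninterpreted predicates are unary. They therefore do not meet the characteristic difficulty of MPNL: the two endpoints of an interval may need it to carry incompatible labels.

In this paper, we strengthen the theorem of [7] in two ways.

- **The time domain** may be $\mathbb R$ or $\mathbb Q$, or range over arbitrary, locally finite, or finite subsets of $\mathbb R$.
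- **The logic** may bound the number of interior points that satisfy a formula. This increases its expressive power already over $\mathbb Z$.

Satisfiability remains EXPSPACE-complete for formulae that do not contain both $\mathsf{len}_{<k}$ and $\mathsf{len}_{\le k}$ for the same $k\ge1$. Every formula in the grammar of [7] meets this condition, and over the integers it costs nothing. Over the real-time domains it is sharp: any single length constraint gives EXPSPACE-hardness, and any forbidden pair gives undecidability. The upper bound carries over to the corresponding two-variable logic with arbitrary binary predicates.

The proof has two main steps. First, we relabel a model so that the label of an interval depends only on the constraints it satisfies and on colours of its endpoints. Toruńczyk and Zeume [18] also eliminate binary predicates, for two-variable logic with two orders, by a translation that [3] counts as doubly exponential. We use a convexity property of the constraints to lose only one exponential. Second, we remove the metric by stretching the time line, adapting the method of [11, 13].

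Sections 2 and 3 introduce the logic and the basic notions. Sections 4 and 5 carry out the two steps. Section 6 proves the lower bounds, and Section 7 gives the decision procedure and the main theorem.

## 2 The logic MPNL with counting

A *domain* is a non-empty set $D\subseteq\mathbb R$. Its *intervals* are the pairs $[x,y]$ with $x,y\in D$ and $x\le y$. A *model* on $D$ assigns an arbitrary set of intervals to each letter $p$. The formulae of $\mathrm{MPNL}^{\#}$ are given by

$$\varphi::=p\mid\pi\mid\mathsf{len}_{<k}\mid\mathsf{len}_{\le k}\mid\mathsf{cnt}_{<k}(\varphi)\mid\neg\varphi\mid\varphi\vee\varphi\mid\Diamond_l\varphi\mid\Diamond_r\varphi ,$$

where $k\ge1$ is an integer in binary. On an interval $[x,y]$:

- $\pi$ holds iff $x=y$;
- the *length constraints* $\mathsf{len}_{<k}$ and $\mathsf{len}_{\le k}$ hold iff $y-x<k$ and $y-x\le k$, respectively;
- the *counting constraint* $\mathsf{cnt}_{<k}(\psi)$ holds iff $\psi$ holds on $[z,z]$ for fewer than $k$ points $z\in D$ with $x<z<y$;
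- $\Diamond_l\psi$ holds iff $\psi$ holds on some $[z,x]$;
- $\Diamond_r\psi$ holds iff $\psi$ holds on some $[y,z]$.

The duals of the modalities are $\Box_l$ and $\Box_r$. A formula is *satisfiable* over a class of domains if it holds on some interval of a model on a member of the class.

**Definition 1.** A formula is *non-punctual* if there is no $k$ such that it contains both $\mathsf{len}_{<k}$ and $\mathsf{len}_{\le k}$.

We consider two groups of classes.

- The *integer classes* are $\mathbb Z$, $\mathbb N$, the finite prefixes of $\mathbb N$, and all subsets of $\mathbb Z$.
- The *real-time classes* are $\mathbb R$, $\mathbb Q$, $\mathbb R_{\ge0}$, $\mathbb Q_{\ge0}$, all subsets of $\mathbb R$, the locally finite subsets of $\mathbb R$ (those with finitely many points in each bounded set), and the finite subsets of $\mathbb R$.

Over the integer classes, $\mathsf{len}_{\le k}$ is equivalent to $\mathsf{len}_{<k+1}$, and $\pi$ to $\mathsf{len}_{<1}$. So there every formula can be made non-punctual, and the formulae without counting form the logic MPNL of [7].

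Counting is a proper extension over $\mathbb Z$. Take an MPNL formula with constants below $m\ge1$, and let $p$ hold exactly on the intervals $[jm,jm]$, $j\in\mathbb Z$, all other letters being false. The intervals $[0,m]$ and $[0,2m]$ agree on its atomic subformulae and on all formulae $\Diamond_l\psi$. By periodicity, they also agree on all $\Diamond_r\psi$. Hence they agree on the formula, whereas $\mathsf{cnt}_{<1}(p)$ separates them.

Let $\mathrm{FO}^2_{\#}$ be first-order logic with two variables, arbitrary unary and binary predicates, and the following interpreted atoms: $x<y$, $x=y$, $|x-y|<k$, $|x-y|\le k$, and "fewer than $k$ points strictly between $x$ and $y$ satisfy $P$", for unary $P$. The next translation follows the known link between PNL and two-variable logic [5].

**Proposition 1.** *An $\mathrm{FO}^2_{\#}$ sentence can be translated in polynomial time into an $\mathrm{MPNL}^{\#}$ formula that is satisfiable on the same domains. The length and counting constraints of the formula all come from corresponding atoms of the sentence.*

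*Proof.* Naming quantified subformulae by fresh unary predicates gives Scott's normal form $\forall x\forall y\,\alpha\wedge\bigwedge_i\forall x\exists y\,\beta_i$, with $\alpha$ and the $\beta_i$ quantifier-free, without changing the domain [9].

The formulae $\psi^l=\Diamond_l(\pi\wedge\psi)$ and $\psi^r=\Diamond_r(\pi\wedge\psi)$ evaluate $\psi$ at the two endpoints. The formula $[G]\psi=\Box_l\Box_l\Box_r\Box_r\psi$ says that $\psi$ holds on all intervals. For quantifier-free $\gamma$, obtain $\gamma^\to$ by replacing

- $P(x),P(y)$ by $P^l,P^r$;
- $R(x,y),R(y,x),R(x,x),R(y,y)$ by $R_1,R_2,R_1^l,R_1^r$, with new letters $R_1,R_2$;
- $x<y$, $y<x$, $x=y$ by $\neg\pi$, $\bot$, $\pi$, and the other interpreted atoms by the corresponding constraints.

Interpreted atoms with a repeated variable are replaced by their truth values. Obtain $\gamma^\leftarrow$ in the same way after exchanging $x$ and $y$. The required formula is

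$$[G]\Bigl(\alpha^\to\wedge\alpha^\leftarrow\wedge\bigl(\pi\to\textstyle\bigwedge_R(R_1\leftrightarrow R_2)\wedge\bigwedge_i(\Diamond_r\beta_i^\to\vee\Diamond_l\beta_i^\leftarrow)\bigr)\Bigr).\qquad∎$$

## 3 Atoms, sorts, and compass structures

In this section, we adapt the atoms and compass structures of [7]. Fix a formula $\varphi$ of length $n$. After prefixing it with $\Diamond_r$, we may assume that it is satisfiable on a domain iff it is satisfiable on a point-interval of that domain. Let $\mathit{Sub}$ be the set of its subformulae. Let $\mathit{Con}\subseteq\mathit{Sub}$ consist of its length and counting constraints, together with $\pi$ if it occurs.

An *atom* is a set $F\subseteq\mathit{Sub}$ that respects the truth tables of $\neg$ and $\vee$. There are at most $2^n$ atoms. The *requests* of $F$ are

$$\mathit{Req}_r(F)=\{\psi:\Diamond_r\psi\in F\},\qquad \mathit{Req}_l(F)=\{\psi:\Diamond_l\psi\in F\}.$$

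**Definition 2.** A *sort* is a triple $\tau=(A,B,s)$, where $A,B$ are atoms and $s\subseteq\mathit{Con}$. An atom $F$ *fits* $\tau$ if:

1. $F\cap\mathit{Con}=s$;
2. $\mathit{Req}_l(F)=\mathit{Req}_l(A)$ and $\mathit{Req}_r(F)=\mathit{Req}_r(B)$;
3. for each $\psi\in F$, if $\Diamond_r\psi\in\mathit{Sub}$ then $\psi\in\mathit{Req}_r(A)$, and if $\Diamond_l\psi\in\mathit{Sub}$ then $\psi\in\mathit{Req}_l(B)$.

A sort is *admissible* if some atom fits it. A *point atom* is an atom $A$ that fits $(A,A,\mathit{Con})$.

Suppose that each $z\in D$ carries an atom $A_z$. The *profile* $s(x,y)$ is the set of members of $\mathit{Con}$ that hold on $[x,y]$ when $\mathsf{cnt}_{<k}(\psi)$ is read as counting the points $z$ with $\psi\in A_z$. The *sort of* $[x,y]$ is $(A_x,A_y,s(x,y))$. We have $s(x,x)=\mathit{Con}$, and constraints are inherited by subintervals:

$$x\le x'\le y'\le y\quad\Longrightarrow\quad s(x,y)\subseteq s(x',y').\tag{1}$$

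**Definition 3.** A *compass structure* on $D$ assigns to each interval $[x,y]$ an atom $\mathcal L(x,y)$ that fits its sort, where $A_z=\mathcal L(z,z)$. It is *fulfilling* if, for every $x$, each $\psi\in\mathit{Req}_r(A_x)$ belongs to some $\mathcal L(x,y)$, and each $\psi\in\mathit{Req}_l(A_x)$ belongs to some $\mathcal L(y,x)$. It *features* $\varphi$ if $\varphi\in A_x$ for some $x$.

**Proposition 2.** *The formula $\varphi$ is satisfiable on $D$ iff some fulfilling compass structure on $D$ features $\varphi$.*

*Proof.* Given a model, label each interval with the subformulae true on it.

Conversely, let $p$ hold on $[x,y]$ iff $p\in\mathcal L(x,y)$. We show by induction that the same equivalence holds for all subformulae. The Boolean cases follow from the definition of an atom. Members of $\mathit{Con}$ are covered by Definition 2(1), using for $\mathsf{cnt}_{<k}(\psi)$ the induction hypothesis for $\psi$.

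By Definition 2(2), $\Diamond_r\psi\in\mathcal L(x,y)$ iff $\psi\in\mathit{Req}_r(A_y)$. By fulfilment and Definition 2(3), this holds iff $\psi\in\mathcal L(y,z)$ for some $z$. The case of $\Diamond_l$ is symmetric. ∎

## 4 Compass structures generated by tables

In this section, we show that the atoms of the intervals of each sort can be read from a finite table, indexed by colours of the endpoints. Non-punctuality is not needed here. A set $Y$ is *convex in* $X$ if $Y\subseteq X$ and $Y$ contains every point of $X$ lying between two points of $Y$.

**Lemma 1.** *For every $X\subseteq\mathbb R$ and $m\ge1$, there is a map $\rho:X\to\mathbb Z_m$ that is injective on each convex subset of $X$ with at most $m$ points, and surjective on each convex subset with at least $m$ points.*

*Proof.* Put two points in the same *block* if only finitely many points of $X$ lie between them. Each block is convex and order-isomorphic to an interval of $\mathbb Z$. We give consecutive points of a block consecutive colours modulo $m$. This leaves us free to prescribe the colour of one point in each block.

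Enumerate the pairs $(J,i)$, where $i\in\mathbb Z_m$ and $J$ is an open interval with rational endpoints that meets infinitely many blocks. For each pair in turn, choose a point of $J\cap X$ in a block not yet used, and prescribe colour $i$ for it. Make arbitrary choices in the remaining blocks.

Let $Y$ be convex in $X$. If $Y$ is finite, it is a run of consecutive points of one block, and the claim holds. The claim also holds if $Y$ contains infinitely many points of one block. Otherwise, $Y$ contains points $x_1<x_2<x_3<x_4$ from four different blocks. The set $X\cap[x_2,x_3]\subseteq Y$ is infinite, so it meets infinitely many blocks. Choose $J$ with rational endpoints in $(x_1,x_2)$ and $(x_3,x_4)$. Then $J\cap X\subseteq Y$ contains all colours. ∎

A bipartite graph is *biconvex* if its sides are disjoint copies of subsets of $\mathbb R$ and the neighbourhood of every vertex is convex in the opposite side. Put

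$$N=128\,n^3\,2^{5n^2},\qquad [N]=\{1,\dots,N\}.$$

**Lemma 2.** *Let the edges of a biconvex graph with sides $X,Y$ have labels in a non-empty set $\Lambda$ with $|\Lambda|\le2^n$. For each vertex $v$, let $\mathit{Need}(v)$ be a set of at most $n$ labels that occur on edges at $v$. Then there are maps $c:X\to[N]$, $c':Y\to[N]$, and $T:[N]^2\to\Lambda$ such that, after each edge $xy$ is relabelled with $T(c(x),c'(y))$, every vertex $v$ still has all labels of $\mathit{Need}(v)$ on its edges.*

*Proof.* Let $m=2n$. Call a vertex *light* if it has fewer than $2m$ neighbours, and *heavy* otherwise. Call it *central* if it belongs to a complete bipartite subgraph with $m$ vertices on each side.

We claim that a vertex $v$ with at least $2m$ heavy neighbours is central. Each of these neighbours has at least $m$ neighbours $\ge v$ or at least $m$ neighbours $\le v$. By symmetry, assume that $m$ of them, $w_1,\dots,w_m$, are of the first kind. The neighbourhood of $w_i$ is convex and contains $v$. So its part from $v$ onwards is an initial segment of the set of vertices $\ge v$ on the side of $v$. These $m$ segments are nested. The smallest contains $v$, has at least $m$ elements, and consists of common neighbours of $w_1,\dots,w_m$. This proves the claim.

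On each side, apply Lemma 1 three times, obtaining:

- $\rho_1$, with $2m$ colours, on all vertices;
- $\rho_2$, with $2m$ colours, on the heavy vertices;
- $\rho_3$, with $m$ colours, on the central vertices.

The intersection of a neighbourhood with a subset of the opposite side is convex in that subset. Hence $\rho_1$ is injective on the neighbours of a light vertex. By the claim, $\rho_2$ is injective on the heavy neighbours of a non-central vertex. We can therefore choose maps $f_v:\mathbb Z_{2m}\to\Lambda$ such that the original label of $vw$ is

- $f_v(\rho_1(w))$, whenever $v$ is light;
- $f_v(\rho_2(w))$, whenever $v$ and $w$ are heavy and $v$ is not central.

Choose also a list $e_v(0),\dots,e_v(n-1)$ of labels that includes $\mathit{Need}(v)$. The colour of $v$ records whether $v$ is light, whether it is central, and the data $\rho_1(v),\rho_2(v),\rho_3(v),f_v,e_v$. Undefined components get arbitrary values. There are at most $4(2m)^2m|\Lambda|^{2m+n}\le N$ colours.

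The new label of an edge $xy$ is computed from the two colours as follows.

*Case 1: some endpoint is not central.* We keep the original label. If an endpoint is light, the label is given by its map $f$. Otherwise both endpoints are heavy, and the label is given by the map $f$ of a non-central one.

*Case 2: both endpoints are central.* We share the edges cyclically, in the spirit of [9]. Let $i=(\rho_3(x)+\rho_3(y))\bmod 2n$. The label is $e_x(i)$ if $i<n$, and $e_y(i-n)$ otherwise.

A non-central vertex keeps all its labels. A central vertex has at least $m$ central neighbours, so $\rho_3$ takes every value on them. Every $i$ therefore occurs on one of its edges, and so does every label in its list. ∎

**Definition 4.** A *table* $\mathcal T$ assigns to each admissible sort $\tau$ a map $T_\tau$ from $[N]^2$ to the atoms that fit $\tau$. A compass structure on $D$ is *generated by* $\mathcal T$ if there are maps $c_\tau,c'_\tau:D\to[N]$ such that

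$$\mathcal L(x,y)=T_\tau(c_\tau(x),c'_\tau(y))$$

whenever $x<y$ and $[x,y]$ has sort $\tau$.

**Theorem 1.** *If $\varphi$ is satisfiable on $D$, then some fulfilling compass structure on $D$ that features $\varphi$ is generated by a table.*

*Proof.* Take $\mathcal L$ from Proposition 2. For an admissible sort $\tau=(A,B,s)$, let $G_\tau$ be the graph whose sides are copies of $\{x:A_x=A\}$ and $\{y:A_y=B\}$. Its edges are the pairs $x<y$ with $s(x,y)=s$, labelled by $\mathcal L$. Each interval with distinct endpoints is an edge of exactly one such graph.

If $x<y_1<y_2<y_3$ and $s(x,y_1)=s(x,y_3)=s$, then $s(x,y_2)=s$ by (1). The same holds for left endpoints, so $G_\tau$ is biconvex.

For each $x$ and each $\psi\in\mathit{Req}_r(A_x)\setminus A_x$, choose $y>x$ with $\psi\in\mathcal L(x,y)$. Put $\mathcal L(x,y)$ in the set $\mathit{Need}$ of the left copy of $x$, in the graph containing this edge. Treat $\mathit{Req}_l$ symmetrically, using right copies.

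Apply Lemma 2 to every $G_\tau$, with $\Lambda$ the set of atoms that fit $\tau$, and extend the colourings arbitrarily to $D$. Point-intervals keep their atoms, so no sort changes. All new atoms fit their sorts, and all requests remain fulfilled. ∎

## 5 Length constraints over the rationals and the reals

We now introduce a point-based logic that is decidable in polynomial space and can describe the profiles of a non-punctual formula. Throughout, $\mathbb T$ is $\mathbb Q$ or $\mathbb R$, and intervals are taken in $\mathbb T$.

Let TL be propositional logic with the connectives $\mathsf U$ and $\mathsf S$. Letters denote arbitrary sets of points. The formula $\alpha\,\mathsf U\,\beta$ holds at $x$ iff $\beta$ holds at some $y>x$ and $\alpha$ holds throughout $(x,y)$. The connective $\mathsf S$ is its mirror image. We write

$$\mathsf F\alpha=\top\,\mathsf U\,\alpha,\qquad \mathsf P\alpha=\top\,\mathsf S\,\alpha,\qquad\Diamond\alpha=\mathsf P\alpha\vee\alpha\vee\mathsf F\alpha,\qquad\Box\alpha=\neg\Diamond\neg\alpha .$$

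We use the following theorem of Reynolds [17]: *satisfiability of TL over $(\mathbb R,<)$, with arbitrary valuations, is in PSPACE.*

A *grid model* is a valuation on $\mathbb T$ in which a distinguished letter $g$ holds exactly at the integers. The open intervals $(j,j+1)$, $j\in\mathbb Z$, are called *cells*.

**Lemma 3.** *Satisfiability of TL in grid models over $\mathbb T$ is in PSPACE.*

*Proof.* Let $\mathit{Grid}=\Box((\neg g\,\mathsf U\,g)\wedge(\neg g\,\mathsf S\,g))$. Over $\mathbb R$, it says that the set of $g$-points is unbounded in both directions and has no accumulation point. An order automorphism of $\mathbb R$ maps such a set onto $\mathbb Z$. So $\Phi$ has a grid model over $\mathbb R$ iff $\Phi\wedge\mathit{Grid}$ is satisfiable over $\mathbb R$.

For $\mathbb Q$, take a fresh letter $t$. Obtain $\Phi^t$ from $\Phi$ by recursively replacing $\alpha\,\mathsf U\,\beta$ with $(t\to\alpha)\,\mathsf U\,(t\wedge\beta)$, and likewise for $\mathsf S$. Consider

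$$t\wedge\Phi^t\wedge\mathit{Grid}\wedge\Box(g\to t)\wedge\Box\neg(\neg t\,\mathsf U\,\top).$$

A grid model of $\Phi$ over $\mathbb Q$ gives a real model of this formula, with $t$ true on $\mathbb Q$.

Conversely, a real model gives a model of $\Phi$ on a dense subset of $\mathbb R$ that contains the $g$-points, which we may take to be $\mathbb Z$. Pass to a countable elementary substructure containing $\mathbb Z$ and a point satisfying $\Phi$. This preserves $\Phi$, since TL is first-order definable. Each cell of the substructure is a countable dense order without endpoints. By Cantor's theorem, applied cell by cell, the substructure is isomorphic to a grid model over $\mathbb Q$. ∎

Add to TL two *shifts*: $\mathsf X\alpha$ holds at $x$ iff $\alpha$ holds at $x+1$, and $\mathsf Y\alpha$ holds at $x$ iff $\alpha$ holds at $x-1$. Formulae of this language are stored with shared subformulae, and their *size* is the number of distinct subformulae.

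**Definition 5.** A formula is *falling* if, in every grid model, it holds on a (possibly empty) initial segment of each cell and nowhere else in that cell. It is *rising* if its negation is falling. A formula is *tame* if it applies shifts only to falling formulae.

Shifts preserve falling formulae and commute with negation. Hence a tame formula that is known to be falling or rising can be shifted repeatedly without losing tameness. We use the abbreviations

$$\mathsf{Later}\,\alpha=\neg g\,\mathsf U\,(\neg g\wedge\alpha),\qquad\mathsf{Earlier}\,\alpha=\neg g\,\mathsf S\,(\neg g\wedge\alpha).$$

Inside a cell, they say that $\alpha$ holds later, or earlier, in that cell. At an integer, they say that $\alpha$ holds somewhere in the next, or the previous, cell.

**Theorem 2.** *There is a polynomial-space algorithm that, given a tame formula, decides whether it has a grid model over $\mathbb T$.*

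*Proof.* We stretch the time line, as in [11, 13]. Let $\Phi$ be tame. Name each subformula $\alpha$ by a letter $p_\alpha$, with letters naming themselves. Let $\Phi_0$ assert $p_\Phi$ and, under $\Box$, the defining equivalences for the Boolean, $\mathsf U$, and $\mathsf S$ subformulae.

Let $\Pi$ consist of the following pairs: $(p_\alpha,p_{\mathsf X\alpha})$ for each subformula $\mathsf X\alpha$; $(p_{\mathsf Y\alpha},p_\alpha)$ for each subformula $\mathsf Y\alpha$; and $(\top,\top)$, $(\bot,\bot)$. Then $\Phi$ has a grid model iff $\Phi_0$ has one in which

$$b\text{ holds at }x\iff a\text{ holds at }x+1\qquad\text{for all }(a,b)\in\Pi,\ x\in\mathbb T.\tag{2}$$

The *shape* of a convex subset of $\mathbb T$ records whether it is empty, whether it is a singleton, whether it has a minimum, and whether it has a maximum. Convex sets of the same shape are order-isomorphic. Indeed, a convex set with at least two points becomes isomorphic to $\mathbb T$ once its extrema, if any, are removed.

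We replace (2) by three conditions.

- **(a)** Within each cell, each letter occurring in $\Pi$ defines an initial segment.
- **(b)** Equivalence (2) holds for integer $x$.
- **(c)** For all $(a,b),(a',b')\in\Pi$ and $j\in\mathbb Z$, the set defined by $b\wedge\neg b'$ in $(j-1,j)$ has the same shape as the set defined by $a\wedge\neg a'$ in $(j,j+1)$.

They are expressed in TL by the formulae

$$\Box(\neg g\wedge\mathsf{Later}\,p\to p),\qquad\Box\bigl(g\to(b\leftrightarrow\neg g\,\mathsf U\,(g\wedge a))\bigr),$$
$$\Box\bigl(g\to(\mathsf{Earlier}\,\theta(b\wedge\neg b')\leftrightarrow\mathsf{Later}\,\theta(a\wedge\neg a'))\bigr).$$

Here $p$ ranges over the letters in $\Pi$, and $\theta(\gamma)$ over the four schemes

$$\gamma,\qquad\gamma\wedge\neg\mathsf{Earlier}\,\gamma,\qquad\gamma\wedge\neg\mathsf{Later}\,\gamma,\qquad\gamma\wedge\neg\mathsf{Earlier}\,\gamma\wedge\neg\mathsf{Later}\,\gamma.$$

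Let $\Phi_1$ be the conjunction of all these formulae with $\Phi_0$. Its length is polynomial in the size of $\Phi$. A grid model of $\Phi$ gives one of $\Phi_1$: tameness yields (a), and (2) yields (b) and (c).

Conversely, take a grid model of $\Phi_1$ and fix $j$. By (a), the second components of the pairs in $\Pi$ define a finite chain of initial segments of $(j-1,j)$, running from the empty set to the whole cell. The first components define such a chain in $(j,j+1)$. By the emptiness part of (c), the same inclusions hold in both chains. By the rest of (c), corresponding differences of consecutive segments are isomorphic. Joining these isomorphisms gives an isomorphism $(j-1,j)\to(j,j+1)$ that carries the segment of $b$ onto that of $a$, for every $(a,b)\in\Pi$.

Combine these maps for all $j$, and send each integer to its successor. By (b), we obtain an order automorphism $f$ of $\mathbb T$ such that $b$ holds at $x$ iff $a$ holds at $f(x)$. Put

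$$h(x)=f^{\lfloor x\rfloor}(x-\lfloor x\rfloor).$$

The map $h$ restricts to an order automorphism of each $[j,j+1)$, and $h(x+1)=f(h(x))$. Define a new valuation in which a letter holds at $x$ iff it previously held at $h(x)$. This is a grid model of $\Phi_0$ that satisfies (2).

Thus $\Phi$ has a grid model iff $\Phi_1$ has one, and Lemma 3 applies. ∎

We now return to $\varphi$. Let $\mathsf{cnt}_{<k_i}(\psi_i)$, $1\le i\le r$, be its counting constraints, and let $q_1,\dots,q_r$ be Boolean combinations of letters. In a grid model, define $s(x,y)$ for $x<y$ in $\mathbb T$ as before, letting the $i$-th constraint count the points that satisfy $q_i$.

**Lemma 4.** *Let $\varphi$ be non-punctual, let $s\subseteq\mathit{Con}$, and let $\beta$ be a Boolean combination of letters. There are tame formulae $\langle s\rangle_r\beta$ and $\langle s\rangle_l\beta$ such that, in every grid model:*

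- *$\langle s\rangle_r\beta$ holds at $x$ iff $\beta$ holds at some $y>x$ with $s(x,y)=s$;*
- *$\langle s\rangle_l\beta$ holds at $x$ iff $\beta$ holds at some $y<x$ with $s(y,x)=s$.*

*They can be constructed in time polynomial in $2^n$ and in the sizes of $\beta,q_1,\dots,q_r$.*

*Proof.* The reflection $x\mapsto-x$ preserves the grid and exchanges falling with rising formulae. So it suffices to construct $\langle s\rangle_r\beta$.

Let $k_\varphi$ be the largest constant in a length constraint of $\varphi$, or $0$ if there is none. Put $q_0=g$ and $k_0=k_\varphi+1$. Let $\mathbb V=\prod_{i=0}^r\{0,\dots,k_i\}$, with addition truncated at $k_i$ in coordinate $i$. As the constants are in binary, $|\mathbb V|=2^{O(n)}$.

For $Z\subseteq\mathbb T$, let $\#Z\in\mathbb V$ list the truncated numbers of $q_i$-points in $Z$. The map $\#$ is additive on disjoint sets. For $e\in\{0,1\}^{r+1}$, let $\chi_e$ be a Boolean formula true at $z$ iff $\#\{z\}=e$.

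*Step 1: counting.* Given $v\in\mathbb V$ and a TL formula $\gamma$, we express "$\gamma$ holds at some $y>x$ with $\#(x,y)=v$". Let $\nu=\bigwedge_{i:\,v_i<k_i}\neg q_i$. By downward induction on $w\in\mathbb V$, define

$$C_w=\nu\ \mathsf U\ \Bigl(\gamma_w\vee\bigvee_{e:\ w+e\ne w}(\chi_e\wedge C_{w+e})\Bigr),$$

where $\gamma_v=\gamma$ and $\gamma_w=\bot$ for $w\ne v$. Then $C_0$ holds at $x$ iff there are points $x<z_1<\dots<z_t<y$, with $t\ge0$, such that:

- $\gamma$ holds at $y$;
- the vectors $\#\{z_j\}$ add up to $v$, and each of them increases the partial sum;
- $\nu$ holds at all other points of $(x,y)$.

These conditions imply $\#(x,y)=v$. Indeed, if $v_i<k_i$ then all $q_i$-points of $(x,y)$ are listed, and if $v_i=k_i$ then at least $k_i$ are listed.

Conversely, suppose that $\#(x,y)=v$. List the finitely many points of $(x,y)$ that violate $\nu$, together with $k_i$ points satisfying $q_i$ for each $i$ with $v_i=k_i$. Scan the list from left to right, and discard the points that do not increase the partial sum. No point violating $\nu$ is discarded, so the remaining list is as required. Hence $C_0$ is the desired formula.

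*Step 2: the integer part of the distance.* Let $\delta=\lfloor y\rfloor-\lfloor x\rfloor$. This is the number of integers in $(x,y]$. So $\min(\delta,k_0)$ is determined by $\#(x,y)$ and by the truth value of $g$ at $y$. By disjunctions of formulae from Step 1, we can therefore express in TL that $\gamma$ holds at some $y>x$ meeting any given condition on $\#(x,y)$ and $\min(\delta,k_0)$.

*Step 3: the fractional part.* The condition $s(x,y)=s$ has the form "$\#(x,y)\in S$ and $y-x\in I$", where $S\subseteq\mathbb V$ and $I$ is a convex set of positive reals. If $I$ is empty, take $\bot$. We cannot have $I=\{k\}$, since this requires both $\mathsf{len}_{<k}$ and $\mathsf{len}_{\le k}$ to occur in $\varphi$. So $I$ has endpoints $\ell<u$ in $\{0,\dots,k_\varphi,\infty\}$.

Since $\delta-1<y-x<\delta+1$, a pair $x<y$ satisfies $y-x\in I$ exactly in the following cases:

1. $\ell<\delta<u$, or $\delta=\ell=0$;
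2. $\delta=\ell\ge1$ and $y\ge x+\ell$, with strict inequality if $\ell\notin I$;
3. $\delta=u$ and $y\le x+u$, with strict inequality if $u\notin I$.

Step 2 covers the first case. Each of the other two has the form "$\delta=d$ and $y\bowtie x+d$", for a fixed $d\in\{1,\dots,k_\varphi\}$ and a single inequality $\bowtie$. We split $(x,y)$ into $(x,\lfloor y\rfloor)$ and $[\lfloor y\rfloor,y)$, and use three TL formulae for each $w\in\mathbb V$.

- $\alpha_w$ holds at $x$ iff $\#(x,\lfloor x\rfloor+d)=w$. It is given by Step 2, with $\gamma=g$ and $\delta=d$.
- $\beta_w$ holds at $y$ iff $\beta$ holds at $y$ and $\#[\lfloor y\rfloor,y)=w$. At an integer, the second condition says that $w=0$. Elsewhere, it says that some $z<y$ satisfies $g\wedge\chi_e$ and $\#(z,y)=v$, for some $e,v$ with $v_0=0$ and $e+v=w$. The mirror image of Step 1 expresses this.
- $\eta_w$ holds at $z$ iff $\beta_w$ holds at some $y\bowtie z$ with $\lfloor y\rfloor=\lfloor z\rfloor$. For $>$, take $\mathsf{Later}\,\beta_w$. For $<$, take $\neg g\wedge(\neg g\,\mathsf S\,\beta_w)$. For $\ge$ and $\le$, add the disjunct $\beta_w$.

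The formula $\eta_w$ is falling for $>$ and $\ge$, and rising for $<$ and $\le$. Hence

$$\bigvee_{w+w'\in S}\bigl(\alpha_w\wedge\mathsf X^d\eta_{w'}\bigr)$$

can be written as a tame formula. It expresses the case in question, because $\lfloor x+d\rfloor=\lfloor x\rfloor+d$.

Let $\langle s\rangle_r\beta$ be the disjunction of the formulae for the three cases. The number of subformulae introduced is polynomial in $|\mathbb V|$. ∎

## 6 Hardness and undecidability

In this section, we prove the lower bounds. By Proposition 1, we may write the reductions in $\mathrm{FO}^2_{\#}$. They use no counting atoms. The only property of the real-time classes that we need is that every finite set of non-negative rationals is contained in a member of the class.

**Theorem 3.** *Over each real-time class, satisfiability is EXPSPACE-hard for formulae without counting that use only $\pi$ and any one fixed length constraint. Over each integer class, satisfiability of MPNL is EXPSPACE-hard.*

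The second statement is known [6, 7], and comes from the same reduction.

*Proof.* We reduce from exponential corridor tiling, which is EXPSPACE-complete [8, 12]. An instance consists of a set of tiles, two relations $H,V$ on it, an initial tile, a final tile, and a number $b\ge1$ in unary. Put $W=2^b$. The question is whether there is a finite sequence of tiles $\theta_0,\theta_1,\dots$ such that:

- it starts with the initial tile, ends with the final tile, and has length divisible by $W$;
- $(\theta_t,\theta_{t+1})\in H$ unless $W$ divides $t+1$;
- $(\theta_t,\theta_{t+W})\in V$ whenever $\theta_{t+W}$ exists.

Call two points *near* if their distance satisfies the fixed constraint, and let $k$ be its constant. A unary predicate marks some points as *events*. Each event carries exactly one tile, a $b$-bit *column*, and, as in [12], a *row* modulo $3$. Its *number* is $W\cdot\text{row}+\text{column}$.

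Let $e(x,y)\in\{0,\dots,3W-1\}$ be the number of $y$ minus the number of $x$, modulo $3W$. The conditions $e=1$, $e=W$, and $1\le e\le W$ have quantifier-free definitions of polynomial length. Our sentence states the following.

1. There is a first event, with number $0$ and the initial tile. There is a last event, with column $W-1$ and the final tile.
2. Near events $x<y$ satisfy $1\le e(x,y)\le W$. Their tiles are related by $H$ if $e(x,y)=1$ and $x$ is not in column $W-1$. They are related by $V$ if $e(x,y)=W$.
3. If an event $x$ has a later event, it has a later near event $y$ with $e(x,y)=1$.
4. If an event $x$ has a later event that is not near, it has a later near event $y$ with $e(x,y)=W$.

Given a tiling, put its $t$-th tile at $t\varepsilon$, with number $t\bmod3W$. Take $\varepsilon=k/(W+1)$ for $\mathsf{len}_{<k}$, and $\varepsilon=k/W$ for $\mathsf{len}_{\le k}$. Two events are then near iff their indices differ by at most $W$, and conditions 1–4 hold.

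Conversely, take a model on any domain. If $x<z<y$ are events and $x,y$ are near, then all three pairs are near. The sum $e(x,z)+e(z,y)$ lies in $[2,2W]$ and is congruent to $e(x,y)$ modulo $3W$, so it equals $e(x,y)$. In particular, the witness in condition 3 is the next event after $x$.

Starting from the first event, we thus obtain consecutive events $x_0<x_1<\cdots$. Whenever $x_t<x_{t'}$ are near, we have $t'-t=e(x_t,x_{t'})\le W$. Hence $x_{t+W+1}-x_t\ge k$. The sequence is bounded by the last event, so it is finite and ends there.

If $x_{t+W}$ exists, it is near $x_t$. Otherwise condition 4 would give a near event $x_{t'}$ with $t'-t=W$, a contradiction. By conditions 1 and 2, the tiles of the events form a solution.

For the integer classes, use the constraint $\mathsf{len}_{<W+1}$, for which $\varepsilon=1$. ∎

**Theorem 4.** *Fix $k\ge1$. Over each real-time class, satisfiability is undecidable for formulae without counting that use only $\pi$, $\mathsf{len}_{<k}$, and $\mathsf{len}_{\le k}$.*

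*Proof.* We adapt the encoding of counter machines of [2]. We give it for $k=1$; in general, multiply all distances by $k$.

It is undecidable whether a two-counter machine halts when started with empty counters. We may assume that the machine empties its counters before halting, and that of any two consecutive steps at most one changes a counter. Each transition increments a counter, decrements a positive counter, tests a counter for zero, or does nothing.

We use a unary predicate for each state, and predicates $a_i,\mathit{new}_i,\mathit{old}_i$ for $i=1,2$. Say that $x$ *sees* $P$ if $P$ holds somewhere in $(x,x+1)$. The relation $y=x+1$ is now expressible, so we can state the following.

1. Some point carries the initial state and sees neither $a_1$ nor $a_2$. Some point has no state to its right.
2. Each of $\mathit{new}_i$ and $\mathit{old}_i$ implies $a_i$, and neither holds at two distinct points at distance less than $1$.
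3. If $a_i\wedge\neg\mathit{old}_i$ holds at $x$, then $x+1$ is in the domain and satisfies $a_i\wedge\neg\mathit{new}_i$. If $a_i\wedge\neg\mathit{new}_i$ holds at $x$, then $x-1$ is in the domain and satisfies $a_i\wedge\neg\mathit{old}_i$.
4. If $x$ carries a non-halting state, there is a transition from that state such that $x+1$ is in the domain and carries its target, and, for $i=1,2$:
   - $x$ sees $\mathit{old}_i$ iff the transition decrements counter $i$;
   - $x+1$ sees $\mathit{new}_i$ iff it increments counter $i$;
   - $x$ does not see $a_i$ if it tests counter $i$ for zero.

In a model, start from a point $x_0$ carrying the initial state as in condition 1, and follow condition 4 through $x_0+1,x_0+2,\dots$. The points carrying states are bounded above, so we reach the halting state.

By condition 3, translation by $1$ is a bijection from the $a_i$-points in $(x_0+t,x_0+t+1)$ that are not old onto the $a_i$-points in the next unit interval that are not new. By conditions 1, 2, and 4, the number of $a_i$-points starts at $0$ and changes exactly as the transitions prescribe, and all decrements and tests are legal. Hence the machine halts.

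Conversely, take a halting run with counter values below $B$. Put its $t$-th state at $t$. If counter $i$ then has value $v$, put $a_i$ at $t+1/B,\dots,t+v/B$. Mark the last of these points $\mathit{old}_i$ if the next step decrements the counter, and $\mathit{new}_i$ if the previous step incremented it. Conditions 1–4 hold on every domain containing these finitely many rationals. ∎

## 7 An EXPSPACE decision procedure

In this section, we combine Theorems 1 and 2 into one procedure for all the classes considered. Let $\mathit{dom}$ be a new letter.

**Definition 6.** A class of domains is *definable* if there are $\mathbb T\in\{\mathbb Q,\mathbb R\}$ and a TL formula $\Delta$ in the letters $g,\mathit{dom}$ with the following property. The integer translates of members of the class are exactly the non-empty sets denoted by $\mathit{dom}$ in grid models of $\Box\Delta$ over $\mathbb T$.

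Translating a domain does not affect satisfiability. All integer and real-time classes are definable, as shown below. We take $\mathbb T=\mathbb Q$ for $\mathbb Q$ and $\mathbb Q_{\ge0}$, and $\mathbb T=\mathbb R$ otherwise. The formulae $\mathit{bl}=\Diamond\neg\mathsf P\mathit{dom}$ and $\mathit{br}=\Diamond\neg\mathsf F\mathit{dom}$ say that the domain is bounded on the left and on the right.

| Class | $\Delta$ |
|---|---|
| $\mathbb R$; $\mathbb Q$ | $\mathit{dom}$ |
| $\mathbb R_{\ge0}$; $\mathbb Q_{\ge0}$ | $\Diamond(g\wedge\mathit{dom}\wedge\neg\mathsf P\mathit{dom}\wedge\neg\mathsf F\neg\mathit{dom})$ |
| all subsets of $\mathbb R$ | $\top$ |
| locally finite subsets | $(\neg\mathit{dom}\,\mathsf U\,\top)\wedge(\neg\mathit{dom}\,\mathsf S\,\top)$ |
| finite subsets | $(\neg\mathit{dom}\,\mathsf U\,\top)\wedge(\neg\mathit{dom}\,\mathsf S\,\top)\wedge\mathit{bl}\wedge\mathit{br}$ |
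| $\mathbb Z$ | $\mathit{dom}\leftrightarrow g$ |
| all subsets of $\mathbb Z$ | $\mathit{dom}\to g$ |
| $\mathbb N$ | $(\mathit{dom}\to g)\wedge(g\wedge\mathsf P\mathit{dom}\to\mathit{dom})\wedge\mathit{bl}$ |
| finite prefixes of $\mathbb N$ | $(\mathit{dom}\to g)\wedge(g\wedge\mathsf P\mathit{dom}\wedge\mathsf F\mathit{dom}\to\mathit{dom})\wedge\mathit{bl}\wedge\mathit{br}$ |

**Theorem 5.** *Over each definable class, satisfiability of non-punctual $\mathrm{MPNL}^{\#}$ formulae of length $n$ is decidable in space $2^{O(n^2)}$.*

*Proof.* We use a letter $a_A$ for each point atom $A$, and letters $c_{\tau,i},c'_{\tau,i}$ for each admissible sort $\tau$ and each $i\in[N]$. For other atoms $A$, we read $a_A$ as $\bot$. In Lemma 4, take $q_i=\bigvee\{a_A:\psi_i\in A\}$.

For a table $\mathcal T$, let $\Phi_{\mathcal T}$ assert that the following hold everywhere.

1. The formulae $\Delta$ and $\Diamond\bigvee\{a_A:\varphi\in A\}$.
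2. Outside $\mathit{dom}$, no $a_A$ holds. In $\mathit{dom}$, exactly one $a_A$ holds and, for each admissible $\tau$, exactly one $c_{\tau,i}$ and exactly one $c'_{\tau,j}$ hold.
3. For each sort $(A,B,s)$ that is not admissible, the formula $a_A\to\neg\langle s\rangle_r\,a_B$.
4. For each point atom $A$ and each $\psi\in\mathit{Req}_r(A)\setminus A$, the formula
$$a_A\to\bigvee\bigl\{c_{\tau,i}\wedge\langle s\rangle_r(a_B\wedge c'_{\tau,j})\ :\ \tau=(A,B,s)\text{ admissible},\ \psi\in T_\tau(i,j)\bigr\}.$$
5. For each point atom $B$ and each $\psi\in\mathit{Req}_l(B)\setminus B$, the formula
$$a_B\to\bigvee\bigl\{c'_{\tau,j}\wedge\langle s\rangle_l(a_A\wedge c_{\tau,i})\ :\ \tau=(A,B,s)\text{ admissible},\ \psi\in T_\tau(i,j)\bigr\}.$$

The procedure enumerates all tables $\mathcal T$. It accepts iff the algorithm of Theorem 2 finds that some $\Phi_{\mathcal T}$ has a grid model over $\mathbb T$.

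*Completeness.* Suppose that $\varphi$ is satisfiable on a domain $D$ in the class. Theorem 1 gives a fulfilling compass structure on $D$ that features $\varphi$ and is generated by a table $\mathcal T$. Interpret $\mathit{dom}$ as $D$, and the other letters according to its point atoms and colourings. On $D$, the profiles of Lemma 4 coincide with those of the structure. Conditions 1 and 2 hold by construction. Condition 3 holds because every interval has an admissible sort. Conditions 4 and 5 hold because the structure is fulfilling and generated by $\mathcal T$.

*Soundness.* Take a grid model of $\Phi_{\mathcal T}$, and let $D$ be the set denoted by $\mathit{dom}$. By conditions 1 and 2, $D$ is a translate of a member of the class, and each $x\in D$ has a point atom $A_x$ and colours $c_\tau(x),c'_\tau(x)$. By condition 3, the sort $\tau$ of each interval $[x,y]$ with $x<y$ is admissible. Put

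$$\mathcal L(x,x)=A_x,\qquad\mathcal L(x,y)=T_\tau(c_\tau(x),c'_\tau(y))\quad\text{for }x<y.$$

Every atom fits the sort of its interval, so $\mathcal L$ is a compass structure. It features $\varphi$ by condition 1. A request of $A_x$ that belongs to $A_x$ is fulfilled by $[x,x]$, and the other requests are fulfilled by conditions 4 and 5. By Proposition 2, $\varphi$ is satisfiable on $D$.

*Space.* There are at most $2^{3n}$ sorts, and $N=2^{O(n^2)}$. So a table takes $2^{O(n^2)}$ bits. By Lemma 4, $\Phi_{\mathcal T}$ is tame and can be constructed in time $2^{O(n^2)}$. Testing it takes space polynomial in its size, and this space is reused for the next table. ∎

Together with Theorems 3 and 4, and the fact that every formula can be made non-punctual over the integers, this gives the main result.

**Theorem 6.** *With all constants in binary, the following hold.*

1. *Satisfiability of $\mathrm{MPNL}^{\#}$ is EXPSPACE-complete over $\mathbb Z$, $\mathbb N$, the finite prefixes of $\mathbb N$, and the class of all subsets of $\mathbb Z$.*
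2. *Satisfiability of non-punctual $\mathrm{MPNL}^{\#}$ is EXPSPACE-complete over $\mathbb R$, $\mathbb Q$, $\mathbb R_{\ge0}$, $\mathbb Q_{\ge0}$, and the classes of all, all locally finite, and all finite subsets of $\mathbb R$.*
3. *Fix a class from item 2 and a finite non-empty set $C$ of length constraints. Satisfiability of the formulae whose length constraints lie in $C$ is undecidable if $C$ contains both $\mathsf{len}_{<k}$ and $\mathsf{len}_{\le k}$ for some $k$, and EXPSPACE-complete otherwise. This holds with or without counting, $\pi$ being always available.*

The same statements hold for $\mathrm{FO}^2_{\#}$, with distance atoms in place of length constraints. The upper bounds transfer by Proposition 1, and the reductions of Section 6 were written in that logic.
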